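# Simple Regret of Contextual-Gap: A Short Proof, a Counterexample and a Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual-Gap is an algorithm of Deshmukh, Sharma, Cutler, Moldwin and Scott for contextual bandits in which pure exploration precedes pure exploitation. Their main theorem bounds its simple regret at every context. We show that this theorem is false in its stated generality, so no proof at full strength exists. On a noise-free linear problem with i.i.d. contexts, the conditional probability of error at one context tends to one. We then give a short elementary proof of the bound, with the original constants, in two settings. For the unchanged algorithm, it holds at every frequent context, and hence at every context that occurs when the kernel is strictly positive definite. For general kernels, it holds after one line of the algorithm is changed, provided the covariance assumption conditions on the whole past. In both settings the bound is uniform over contexts and loses a factor of the horizon.

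## 1 Introduction

In a multi-armed bandit, a learner repeatedly pulls one of several arms and observes a noisy reward. In the fixed budget problem, the learner explores for $T$ rounds and then recommends an arm. The shortfall of that arm is the *simple regret*. UGapE (Gabillon et al., 2012) and BayesGap (Hoffman et al., 2014) keep two candidate arms and pull the one whose confidence interval is wider.

In a contextual bandit, the best arm depends on side information. Deshmukh et al. (2018), cited below as [D], apply the two-candidate rule at each observed context, using kernel confidence intervals. Their Theorem 5.3 asserts a high probability bound on the simple regret at each individual context.

Later work mostly studies regret averaged over contexts (Zanette et al., 2021; Li et al., 2022; Krishnamurthy et al., 2023), or lets the learner choose its contexts (Li et al., 2023; Shahverdikondori et al., 2026). We know of no other proof of the theorem in [D], and of no earlier counterexample.

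Our contributions are the following.

1. We disprove the theorem as stated (Theorem 6.1).
2. We prove its bound for the unchanged algorithm at frequent contexts. This covers all strictly positive definite kernels, including the Gaussian kernel used in [D] (Theorem 5.4 and Corollary 5.5).
3. We prove its bound for general kernels under a modified sampling rule (Theorem 5.6).

No lemma of [D] is used. The only tail bounds we quote are the scalar inequalities of Azuma–Hoeffding and Ville.

Section 2 explains the obstacle. Sections 3 and 4 describe the setting and the algorithm, and Section 5 states the bounds. Section 6 gives the counterexample, and Section 7 concludes. The proofs are in the appendix.

## 2 Motivation

The analysis of UGapE is a counting argument. While the best arm remains uncertain, the selected arm has a wide interval. Each pull narrows that interval, so the uncertainty cannot last for all $T$ rounds.

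The proof in [D] runs this argument at a fixed test context $x$, and two of its steps are not justified.

- It counts the rounds in which an arm *would have been* pulled at $x$, and treats them as samples of that arm. The actual pulls were chosen at other contexts.
- It applies an eigenvalue bound to the contexts on which one arm was pulled. Those rounds were selected after their contexts were seen, so they need not inherit the covariance assumption.

An arm that is poor at all common contexts therefore receives few samples, even if it is best at a rare one. The counting argument can be restored in two ways: the test context can occur often enough, or the learner can choose each arm to serve the context that is currently least resolved.

## 3 Formal Setting

There are $A\ge2$ arms and a context space $\mathcal X\subset\mathbb R^d$. The mean rewards $f_1,\dots,f_A$ belong to the reproducing kernel Hilbert space $\mathcal H$ of a kernel $k$, with feature map $\phi$. In round $t\le T$ the learner sees $x_t$, pulls $a_t$ and receives $r_t=f_{a_t}(x_t)+\zeta_t$.

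Let $\mathcal G_t=\sigma(x_\tau,\zeta_\tau:\tau\le t)$. For some $\rho>0$, the noise satisfies
$$
\mathbb E[e^{\gamma\zeta_t}\mid\mathcal G_{t-1},x_t]\le e^{\gamma^2\rho^2/2}\qquad(\gamma\in\mathbb R).\tag{1}
$$

### 3.1 Problem Statement

After round $T$ the learner commits to a policy $\Omega$ mapping contexts to arms. The simple regret and the gap of arm $a$ are
$$
R_a(x)=\max_i f_i(x)-f_a(x),\qquad \Delta_a(x)=\Big|\max_{i\ne a}f_i(x)-f_a(x)\Big|.
$$
Given $\epsilon>0$, the goal is that $R_{\Omega(x)}(x)<\epsilon$ with high probability.

## 4 Algorithm

### 4.1 Estimating Expected Rewards

Fix $\lambda>0$. With sums over the rounds $\tau<t$ in which $a_\tau=a$, define
$$
S_{a,t}=\sum\phi(x_\tau)\phi(x_\tau)^\top,\qquad V_{a,t}=\lambda I+S_{a,t},\qquad \hat f_{a,t}=V_{a,t}^{-1}\sum r_\tau\phi(x_\tau).
$$
Put $\Gamma_{a,t}=\ln\det(I+S_{a,t}/\lambda)$ and $C_1=\rho\sqrt2$. Let $C_2$ be a constant that almost surely bounds $\rho\sqrt{\Gamma_{a,T}}+\sqrt\lambda\|f_a\|$ for every $a$.

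For $\beta>0$, set $\alpha=C_1\beta+C_2$. The confidence widths and bounds are
$$
s_{a,t}(x)=2\alpha\|\phi(x)\|_{V_{a,t}^{-1}},\qquad U_{a,t}=\hat f_{a,t}+\tfrac12s_{a,t},\qquad L_{a,t}=\hat f_{a,t}-\tfrac12s_{a,t}.
$$
These are the intervals of [D], where $\hat\sigma_{a,t}^2(x)=\lambda\|\phi(x)\|^2_{V_{a,t}^{-1}}$.

**Theorem 4.1** (Abbasi-Yadkori et al., 2011; kernel form in Durand et al., 2018). *Suppose all $\phi(x_t)$ lie in a fixed finite-dimensional subspace. Then the event*
$$
\mathcal E=\{L_{a,t}(x)\le f_a(x)\le U_{a,t}(x)\text{ for all }a,\ x\text{ and }t\le T\}
$$
*has probability at least $1-Ae^{-\beta^2}$.*

This result is quoted in [D]. We recall its proof in Appendix B.

### 4.2 Contextual-Gap Algorithm

At a context $x$, define
$$
B_{a,t}(x)=\max_{i\ne a}U_{i,t}(x)-L_{a,t}(x),\qquad B_t(x)=\min_aB_{a,t}(x).
$$
The two candidates are $J_t(x)=\arg\min_aB_{a,t}(x)$ and $j_t(x)=\arg\max_{a\ne J_t(x)}U_{a,t}(x)$. Let $\pi_t(x)$ be the candidate with the larger width at $x$. Ties are broken by any fixed rule.

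**Algorithm 1** (Contextual-Gap [D]). The burn-in length is an integer $N$ with $AN<T$.

1. *Phase I.* For $t\le AN$, cycle through the arms.
2. *Phase II.* For $AN<t\le T$, pull $a_t=\pi_t(x_t)$.
3. *Exploitation.* Recommend $\Omega(x)=J_\iota(x)$, where $\iota$ minimizes $B_t(x)$ over $AN<t\le T$.

### 4.3 A Modified Sampling Rule

Let $\mathcal X_0$ be the compact set of admissible contexts defined in Section 5.

**Algorithm 2.** Run Algorithm 1, but in Phase II pull $a_t=\pi_t(\hat x_t)$, where $\hat x_t$ is the lexicographically first maximizer of $B_t$ on $\mathcal X_0$.

Attending to the least resolved problem is an idea from multi-bandit identification (Gabillon et al., 2011) and active policy identification (Li et al., 2023). There the learner samples the problem it selects. Here the reward is still observed at the context $x_t$ supplied by the environment, so the feedback model is that of [D]. The extra cost is one maximization per round.

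## 5 Learning Theoretic Analysis

We use the assumptions of [D] in the form in which their proofs use them (see Appendix A).

- **A I.** $\mathcal X$ is compact.
- **A II.** $\phi$ is continuous and $\|\phi(x)\|\le1$.
- **A III.** There are a subspace $\mathcal S\subset\mathcal H$ of finite dimension $d^*\ge1$, with projection $P$, and a constant $\lambda_x>0$ such that, almost surely for every $t$,
$$
\phi(x_t)\in\mathcal S,\qquad \mathbb E[\phi(x_t)\phi(x_t)^\top\mid x_1,\dots,x_{t-1}]\succeq\lambda_xP.
$$

Thus $\lambda_x\le1$, and every $x_t$ lies in $\mathcal X_0=\{x\in\mathcal X:\phi(x)\in\mathcal S\}$.

The parameters are also those of [D]. Let $0<\delta\le1/8$ and
$$
N\ge N_\lambda=\max\Big(\frac{2(1-\lambda)}{\lambda_x},\ d^*,\ \frac{256}{\lambda_x^2}\ln\frac{128\tilde d}{\lambda_x^2\delta}\Big),
$$
where $\tilde d\in[1,50d^*]$ is their effective dimension. We need only the weaker condition
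$$
N\ge\frac{64}{\lambda_x^2}\ln\frac{2}{\lambda_x\delta}.\tag{2}
$$
Define the hardness quantities
$$
H_{a,\epsilon}=\inf_{x}\max\Big(\frac{\Delta_a(x)+\epsilon}2,\ \epsilon\Big),\qquad H_\epsilon=\sum_aH_{a,\epsilon}^{-2},
$$
and set
$$
n=T-(A-1)N,\qquad \beta=\sqrt{\frac{\lambda_xn+2A\lambda}{16C_1^2H_\epsilon}}-\frac{C_2}{C_1}.\tag{3}
$$
As in [D], $T$ is large enough that $\beta>0$. These assumptions and parameters are in force from now on.

Theorem 5.3 of [D] asserts that Algorithm 1 satisfies, for every $t>T$,
$$
\mathbb P\big(R_{\Omega(x_t)}(x_t)<\epsilon\mid x_t\big)\ge1-A(T-AN)e^{-\beta^2}-A\delta.\tag{4}
$$
The proof there fixes the test context and bounds a probability over the exploration phase. This *fixed-context form* agrees with (4) when $x_t$ is independent of that phase.

Our analysis has three ingredients. The inequalities in the first go back to Gabillon et al. (2012) and Hoffman et al. (2014). Our proof compares the endpoints of the two candidate intervals, in the spirit of Jonsson et al. (2020, Appendix D.1).

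**Lemma 5.1** (Gap inequalities). *On $\mathcal E$, for $t\le T$, any $x$ and $a=\pi_t(x)$,*
$$
R_{J_t(x)}(x)\le\max(B_t(x),0),\qquad B_t(x)\le s_{a,t}(x),\qquad B_t(x)+\Delta_a(x)\le2s_{a,t}(x).
$$

The second is a standard width bound. Hoffman et al. (2014) use a version of it.

**Lemma 5.2** (Upper bound on the width). *If $m\ge0$ and $S_{a,t}\succeq m\,\phi(x)\phi(x)^\top$, then $s_{a,t}(x)^2\le4\alpha^2/(\lambda+m)$.*

The third is needed only for Algorithm 2. It is an instance of martingale concentration in Hilbert space (Pinelis, 1994). We prove it by a pathwise reduction to a scalar martingale, a method described by Rakhlin and Sridharan (2017).

**Lemma 5.3** (Lower bound on the eigenvalues). *Let $\ell\ge N$. Let $y_1,\dots,y_\ell$ lie in the unit ball of $\mathcal S$ and be adapted to a filtration $(\mathcal A_i)$, with $\mathbb E[y_iy_i^\top\mid\mathcal A_{i-1}]\succeq\lambda_xP$. Then $\sum_iy_iy_i^\top\succeq\frac12\lambda_x\ell P$ with probability at least $1-\delta$.*

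Call a context $x$ *frequent* if $\mathbb P(x_t=x\mid x_1,\dots,x_{t-1})\ge\lambda_x$ almost surely for every $t$.

**Theorem 5.4** (Unchanged algorithm). *Algorithm 1 satisfies*
$$
\mathbb P\big(R_{\Omega(x)}(x)<\epsilon\text{ for all frequent }x\big)\ge1-Ae^{-\beta^2}-A\delta.
$$

**Corollary 5.5.** *Suppose $k$ is strictly positive definite. Then $\mathcal X_0$ is finite and all its points are frequent, so Algorithm 1 satisfies the fixed-context form of (4). The conditional form (4) also holds, for dependent contexts, under either of these conditions:*

- *$T-AN\ge1/\lambda_x$;*
- *condition (1) remains true during exploration when the test context is added to the conditioning.*

**Theorem 5.6** (General kernels). *Suppose A III holds with conditioning on $\mathcal G_{t-1}$. Then Algorithm 2 satisfies*
$$
\mathbb P\big(R_{\Omega(x)}(x)<\epsilon\text{ for all }x\in\mathcal X_0\big)\ge1-Ae^{-\beta^2}-A\delta.
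$$

The hypothesis of Theorem 5.6 is simply A III whenever the contexts do not react to past reward noise. Both theorems keep the $\beta$ of [D], hold simultaneously over contexts, and remove the factor $T-AN$.

The proofs compare with those of [D] as follows.

| Step | In [D] | Here |
|---|---|---|
| Gap inequalities | A two-case lemma, a corollary and a six-case lemma | One interval containing both means |
| Width | Schur determinant formula, products of eigenvalues, AM–GM | One quadratic form |
| Concentration | Operator Freedman inequality, Horn's inequality, a union over variance levels | Scalar Azuma–Hoeffding at fixed sample sizes |

## 6 Counterexample and Discussion

### 6.1 A Rare Context

Take the linear kernel on $\mathcal X=\{e_1,e_2,z\}\subset\mathbb R^2$, where $z=(e_1-e_2)/2$. The contexts are i.i.d. The point $z$ has probability $p=10^{-5}$, and $e_1,e_2$ are equally likely. There are four arms:
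$$
f_1=f_2=0,\qquad f_3=f_4=\langle\theta,\cdot\rangle,\qquad\theta=(40,44).
$$
There is no noise, so (1) holds with $\rho=1/100$. Assumptions A I–A III hold with $P=I$ and $\lambda_x=1/4$. Set $\lambda=\epsilon=1$, and fix any $\delta\in(0,1/8]$ and any admissible $N$.

**Theorem 6.1.** *On this problem, Algorithm 1 with the parameter (3) satisfies*
$$
\lim_{T\to\infty}\mathbb P\big(R_{\Omega(x_{T+1})}(x_{T+1})=2\mid x_{T+1}=z\big)=1.
$$
*The right side of (4) tends to $1-4\delta\ge1/2$. Hence (4) and its fixed-context form are both false for all large $T$.*

Arms 1 and 2 are optimal at $z$, but they are seldom pulled because they are poor at $e_1$ and $e_2$. At $z$, the index $B_{a,t}$ of either one pays for two wide intervals. The index of arm 3 or 4 pays for only one, so a suboptimal arm is recommended.

Taking $\delta<p/4$ shows that (4) also fails after averaging over the test context. The example concerns the tuning (3), and does not bear on the experiments of [D], which use a different tuning.

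### 6.2 Conditioning on a Dependent Context

Theorem 5.6 gives the conditional form (4) when the test context is independent of exploration. For general kernels and arbitrary dependence, no algorithm can achieve that form.

To see this, take the linear kernel and i.i.d. contexts uniform on $\{e_1,e_2\}$. Reverse the sign of $x_{T+1}$ exactly when $x_1=\dots=x_T=e_1$. The conditional second moment is always $I/2$, so A III holds. Given $x_{T+1}=-e_2$, the two noise-free problems $f_1=0$, $f_2=\pm\langle e_2,\cdot\rangle$ produce identical data. On one of them the regret is $1$ with conditional probability at least $1/2$. For $\epsilon=1$, however, the right side of (4) tends to $1-2\delta\ge3/4$.

## 7 Conclusion

The simple regret theorem for Contextual-Gap cannot be proved as stated, because exploring at the observed contexts can leave a rare context unresolved. Its bound does hold at frequent contexts, and it holds at all admissible contexts when exploration follows the least resolved one. Both results follow from the same short counting argument.

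## Appendix A: Remarks

Where the statement in [D] leaves room for interpretation, we follow its proofs.

- The normalization $\|\phi\|\le1$ is assumed in their Lemma 5.2.
- The proof of their Lemma 5.1 takes $\tilde d\ge1$, and reads A III as confining the second moments to $\mathcal S$. The example of Section 6.1 also satisfies A III as printed.
- Their $C_2$ depends on the arm and the data, and is replaced by a deterministic bound at the end of their proof. One valid choice is
$$
C_2=\rho\sqrt{d^*\ln(1+T/\lambda)}+\sqrt\lambda\max_a\|f_a\|.
$$
- Our $\Omega$ is the recommendation defined in their proof. The counterexample applies equally to their practical variant $J_T$.

We use two classical inequalities.

- *Azuma–Hoeffding.* Real martingale differences with $|\xi_i|\le c$ satisfy $\mathbb P(\sum_{i\le\ell}\xi_i\ge h)\le e^{-h^2/(2\ell c^2)}$ for $h>0$.
- *Ville.* A nonnegative supermartingale started at $1$ ever reaches $h>0$ with probability at most $1/h$.

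## Appendix B: Confidence Intervals

**Proof of Theorem 4.1.** This is the method of mixtures, as in Abbasi-Yadkori et al. (2011). Fix $a$, call the subspace $\mathcal S$, and put
$$
Z_t=\rho^{-1}\sum_{\tau<t,\ a_\tau=a}\zeta_\tau\phi(x_\tau).
$$
By (1), for each $g\in\mathcal S$, the process $\exp(\langle g,Z_t\rangle-\frac12g^\top S_{a,t}g)$ is a supermartingale started at $1$. Averaging over a centered Gaussian $g$ in $\mathcal S$ with covariance $\lambda^{-1}I$ gives the supermartingale
$$
\exp\Big(\tfrac12\|Z_t\|^2_{V_{a,t}^{-1}}-\tfrac12\Gamma_{a,t}\Big).
$$
By Ville's inequality, with probability at least $1-e^{-\beta^2}$ we have $\|Z_t\|_{V_{a,t}^{-1}}\le\sqrt2\beta+\sqrt{\Gamma_{a,T}}$ for all $t\le T$.

Now $\hat f_{a,t}-f_a=V_{a,t}^{-1}(\rho Z_t-\lambda f_a)$, so Cauchy–Schwarz gives
$$
|\hat f_{a,t}(x)-f_a(x)|\le\big(\rho\|Z_t\|_{V_{a,t}^{-1}}+\sqrt\lambda\|f_a\|\big)\,\|\phi(x)\|_{V_{a,t}^{-1}}.\tag{5}
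$$
On the event above, the bracket is at most $\alpha$. Take a union bound over the arms. ∎

## Appendix C: Lower Bound on the Eigenvalues

**Proof of Lemma 5.3.** Use the Frobenius norm and inner product. Put
$$
\Sigma_i=\mathbb E[y_iy_i^\top\mid\mathcal A_{i-1}],\qquad D_i=y_iy_i^\top-\Sigma_i,\qquad M_i=D_1+\dots+D_i.
$$
The matrices $y_iy_i^\top$ and $\Sigma_i$ have norm at most $1$ and a nonnegative inner product, so $\|D_i\|^2\le2$.

Let $\psi_i=\sqrt{\ell+\|M_i\|^2}$, so that $\psi_0=\sqrt\ell$. By concavity of the square root,
$$
\psi_i-\psi_{i-1}\le\frac{\psi_i^2-\psi_{i-1}^2}{2\psi_{i-1}}\le\xi_i+\frac1{\sqrt\ell},\qquad\text{where }\ \xi_i=\frac{\langle M_{i-1},D_i\rangle}{\psi_{i-1}}.
$$
Summing gives $\|M_\ell\|\le2\sqrt\ell+\sum_i\xi_i$.

By (2), $2\sqrt\ell\le\lambda_x\ell/4$. The $\xi_i$ are martingale differences bounded by $\sqrt2$, so their sum exceeds $\lambda_x\ell/4$ with probability at most $e^{-\lambda_x^2\ell/64}\le\delta$. Outside that event, $\|M_\ell\|\le\lambda_x\ell/2$. The lemma follows because $\sum_i\Sigma_i\succeq\lambda_x\ell P$ and the Frobenius norm dominates the operator norm. ∎

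## Appendix D: Upper Bound on the Width

**Proof of Lemma 5.2.** Write $\phi=\phi(x)$, $V=V_{a,t}$ and $q=\phi^\top V^{-1}\phi$. Since $I\succeq\phi\phi^\top$, we have $V\succeq(\lambda+m)\phi\phi^\top$. Evaluating both quadratic forms at $V^{-1}\phi$ gives $q\ge(\lambda+m)q^2$. Hence $q\le1/(\lambda+m)$. ∎

## Appendix E: Simple Regret Analysis

### E.1 Proof of Lemma 5.1

Drop $t$ and $x$ from the notation. Then $B=U_j-L_J$, and $s:=s_a=\max(s_J,s_j)$.

If $J$ is not optimal, then $R_J\le U_j-L_J=B$. This gives the first inequality.

One candidate $b\in\{J,j\}$ has the largest upper bound of all arms. Hence $B\le B_b\le U_b-L_b\le s$, which is the second inequality.

Both $f_a$ and $\max_{i\ne a}f_i$ lie in the interval
$$
[\min(L_J,L_j),\ \max(U_J,U_j)],
$$
because the maximum is at least the mean of the other candidate. So $\Delta_a$ is at most the length of this interval. That length is one of
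$$
s_J,\qquad s_j,\qquad B,\qquad s_J+s_j-B,
$$
and each of these is at most $2s-B$, since $B\le s$. ∎

### E.2 A Budget for Each Arm

Let $F=\max_a\|f_a\|$. All regrets and gaps are at most $2F$, so the regret bounds are trivial if $\epsilon>2F$. Assume $\epsilon\le2F$. Then $H_{a,\epsilon}\le2F$, while $\alpha\ge C_2\ge\sqrt\lambda F$.

Define $v_a=4\alpha^2/H_{a,\epsilon}^2-\lambda$. The preceding bounds, and the identity $16\alpha^2H_\epsilon=\lambda_xn+2A\lambda$ from (3), give
$$
v_a\ge0,\qquad\sum_av_a=\frac{\lambda_xn}4-\frac{A\lambda}2<\frac{\lambda_xn}4.\tag{6}
$$

Two implications hold on $\mathcal E$. The first follows from the first inequality of Lemma 5.1 and the definition of $\Omega$:
$$
R_{\Omega(x)}(x)\ge\epsilon\quad\Longrightarrow\quad B_t(x)\ge\epsilon\ \text{ throughout Phase II}.\tag{7}
$$
The other two inequalities show that $B_t(x)\ge\epsilon$ forces $s_{a,t}(x)\ge H_{a,\epsilon}$ for $a=\pi_t(x)$. Lemma 5.2 then gives
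$$
B_t(x)\ge\epsilon,\quad a=\pi_t(x),\quad S_{a,t}\succeq m\,\phi(x)\phi(x)^\top\quad\Longrightarrow\quad m\le v_a.\tag{8}
$$

### E.3 Proof of Theorem 5.4

Fix a frequent $x$. Let $m_a$ and $c_a$ count the pulls of arm $a$ at context $x$ in Phases I and II, respectively.

By Azuma–Hoeffding and (2), a fixed set of $\ell\ge N$ rounds contains fewer than $\lambda_x\ell/2$ visits to $x$ with probability at most $e^{-\lambda_x^2\ell/8}\le\lambda_x\delta/2$. Apply this to the $N$ burn-in rounds of each arm, and to the $n$ rounds obtained by adding Phase II to them. Outside an event $\mathcal N_x$ of probability at most $A\lambda_x\delta$,
$$
m_a\ge1\qquad\text{and}\qquad m_a+\sum_ic_i\ge\frac{\lambda_xn}2\qquad\text{for every }a.\tag{9}
$$

Suppose that $\mathcal E$ and (9) hold but $R_{\Omega(x)}(x)\ge\epsilon$. By (7), we can apply (8) at $x$ in every round of Phase II.

If $c_a\ge1$, apply it at the last pull of $a$ at $x$ to get $m_a+c_a-1\le v_a$. Hence $c_a\le v_a$ for every arm. Applying it at round $T$ to $b=\pi_T(x)$ also gives $m_b+c_b-1\le v_b$. By (6), and since $\lambda_xn\ge4$,
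$$
m_b+\sum_ic_i\le1+\sum_iv_i<1+\frac{\lambda_xn}4\le\frac{\lambda_xn}2.
$$
This contradicts (9). So an error at $x$ can occur only on $\mathcal E^c\cup\mathcal N_x$. There are at most $1/\lambda_x$ frequent contexts, and a union bound finishes the proof. ∎

### E.4 Proof of Corollary 5.5

Distinct contexts have linearly independent features, so $|\mathcal X_0|\le d^*$. Given $x\in\mathcal X_0$, choose a unit vector $g\in\mathcal S$ orthogonal to the features of all other points of $\mathcal X_0$. By A III,
$$
\lambda_x\le\mathbb E[\langle g,\phi(x_t)\rangle^2\mid x_1,\dots,x_{t-1}]\le\mathbb P(x_t=x\mid x_1,\dots,x_{t-1}).
$$
Thus $x$ is frequent.

In particular, conditioning on $x_t=x$ multiplies probabilities by at most $1/\lambda_x$. Hence
$$
\mathbb P(\mathcal N_x\mid x_t=x)\le A\delta,\qquad \mathbb P(\mathcal E^c\mid x_t=x)\le A\lambda_x^{-1}e^{-\beta^2}.
$$
This proves (4) under the first condition. Under the second, Theorem 4.1 applies to the conditional law and gives $\mathbb P(\mathcal E^c\mid x_t=x)\le Ae^{-\beta^2}$. ∎

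### E.5 Proof of Theorem 5.6

Put $u_a=2v_a/\lambda_x$ and $\ell_a=\max(N,\lfloor u_a\rfloor+1)$. These numbers are deterministic. By (6), $u_a\ge0$ and $\sum_au_a<n/2$.

Fix $a$. List the rounds in which it is pulled, followed by $T+1,T+2,\dots$, as $\tau_1<\tau_2<\cdots$. Algorithm 2 chooses $a_t$ without using $x_t$, so $\{\tau_i=t\}\in\mathcal G_{t-1}$. Therefore Lemma 5.3 applies with $y_i=\phi(x_{\tau_i})$, $\mathcal A_i=\mathcal G_{\tau_{i+1}-1}$ and $\ell=\ell_a$. With probability at least $1-A\delta$, for all $a$ and $t\le T$,
$$
\text{arm }a\text{ has at least }\ell_a\text{ pulls before round }t\quad\Longrightarrow\quad S_{a,t}\succeq\tfrac12\lambda_x\ell_aP.\tag{10}
$$

Suppose that $\mathcal E$ and (10) hold but $R_{\Omega(x)}(x)\ge\epsilon$ for some $x\in\mathcal X_0$. By (7), $B_t(\hat x_t)\ge B_t(x)\ge\epsilon$ throughout Phase II. Also $P\succeq\phi(\hat x_t)\phi(\hat x_t)^\top$ and $\frac12\lambda_x\ell_a>v_a$. So (8) and (10) show that no arm $a$ is pulled more than $\ell_a$ times. Hence
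$$
T-AN\le\sum_a(\ell_a-N)\le\sum_au_a<\frac n2.
$$
The arm $b=a_T$ is pulled more than $N$ times. Thus $\ell_b>N$, which gives $N\le u_b<n/2$. Adding the two bounds yields $n=(T-AN)+N<n$, a contradiction. ∎

## Appendix F: Details of the Counterexample

**Proof of Theorem 6.1.** Each arm is tied for best at some context, so $H_{a,\epsilon}=1$ and $H_\epsilon=4$. By (3),
$$
\alpha^2=\frac{T-3N+32}{256}\le\frac T{256},
$$
whatever the value of $C_2$.

The choice of $C_2$ in Appendix A is at most $\sqrt T/20$ for large $T$. So is the expression printed in [D], which is at most $\rho\sqrt{T\ln2}+\|\theta\|$. In either case $\beta^2$ grows linearly in $T$, and the right side of (4) tends to $1-4\delta$.

There is no noise, so by (5) the event $\mathcal E$ holds surely once $\alpha\ge\|\theta\|$. With probability tending to one, the first $T$ contexts include $z$ at most $2pT$ times and each $e_i$ at least $T/3$ times. We show that, for large $T$, this forces $\Omega(z)\in\{3,4\}$.

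Call a round *regular* if it lies in Phase II, $x_t\in\{e_1,e_2\}$, and $s_{a_t,t}(x_t)<40$. Let $Q$ be the number of other exploration rounds.

By Lemma 5.2, the $m$-th pull of an arm at a given context has squared width at most $4\alpha^2/m$. So each of the eight pairs $(a,e_i)$ has at most $\alpha^2/400$ pulls of width at least $40$. Since $T/\alpha^2\to256$ and $512p+1/50<1/32$, for large $T$ we have
$$
1+Q\le1+4N+2pT+\frac{\alpha^2}{50}\le\frac{\alpha^2}{32}.\tag{11}
$$

*Step 1: in a regular round, the candidates are arms 3 and 4.* Lemma 5.1 gives $R_J<40$, so $J\in\{3,4\}$. The other of these two arms has upper bound at least $40$, so $U_j\ge40$. Arms 1 and 2 have estimate $0$, so $j\in\{1,2\}$ would give $U_j=s_j/2<20$.

*Step 2: arms 1 and 2 stay uncertain at $z$.* By Step 1, each $a\in\{1,2\}$ is pulled at most $Q$ times, so $V_{a,t}\preceq(1+Q)I$. Its interval at $z$ is $[-w_{a,t},w_{a,t}]$, where $w_{a,t}$ is nonincreasing in $t$. Since $\|z\|^2=1/2$, (11) gives
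$$
w_{a,t}\ge\frac{\alpha}{\sqrt{2(1+Q)}}\ge4.
$$

*Step 3: arms 3 and 4 are estimated well at $z$.* Each $e_i$ occurs in at least $T/3-Q\ge T/4$ regular rounds. One of arms 3 and 4 is pulled in at least $T/8$ of them. At its last such pull, its squared width is at most $32\alpha^2/T<1$, and it is the wider of the two.

Widths never increase, so $s_{a,T}(e_i)\le1$ for $a\in\{3,4\}$ and $i\in\{1,2\}$. The triangle inequality gives $s_{a,T}(z)\le1$. Since $f_3(z)=f_4(z)=-2$, both intervals at $z$ lie in $[-3,-1]$ at round $T$.

*Step 4: the recommendation is wrong.* For $a\in\{1,2\}$ and every $t\le T$,
$$
B_{3,T}(z)\le\max(w_{1,T},w_{2,T})+3<w_{1,T}+w_{2,T}\le w_{1,t}+w_{2,t}\le B_{a,t}(z).
$$
So neither $\Omega(z)$ nor $J_T(z)$ is arm 1 or 2, and the regret at $z$ equals $2$. Finally, $x_{T+1}$ is independent of the exploration phase, so conditioning on $x_{T+1}=z$ does not change the probability of this event. ∎
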